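# Metric Clustering From Triplet Comparisons Beyond the Matrix Recovery Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tatli and Vinayak showed that a nuclear norm program recovers the true answers of two clusters of users to a pool of triplet queries from noisy, partial responses. Like every method that treats the answers as unstructured signs, their program needs a number of responses per triplet that grows logarithmically with the pool. We show that the metric structure removes this dependence. For every pool of triplets in $\mathbb R^d$, any fixed number of clusters and most metrics, $O(d\log d)$ responses per triplet and cluster suffice at constant noise, however large the pool is. Some pools require $\Omega(d)$. For Gaussian items and balanced, separated clusters we find the sharp threshold and attain it in polynomial time: the pool size is replaced by its minimum with $d^2$. We also weaken the minimum cluster size condition, from linear in the size of the problem to logarithmic when $d$ is fixed.**

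***Index Terms*—metric learning, clustering, triplet comparisons, exact recovery, sharp thresholds**

## I. Introduction

Answers to the question "is item $a$ closer to $b$ or to $c$?" are commonly modeled by a Mahalanobis metric on known item representations. Metric learning theory mostly bounds the error of estimating one metric shared by all users [2], [3]. When hidden subgroups use different metrics, one must find both the subgroups and what each of them believes.

Tatli and Vinayak [1] pose this as exact recovery of the matrix $\mathbf L^*$ of true answers of $m$ users to $T$ triplets. Let $m_0$ be the smallest cluster size and $\tau$ the least number of triplets on which two clusters disagree. Let $I$, defined below, be the information carried by one user-triplet pair. For two clusters, [1, Theorem III.1] shows that a convex program succeeds under a condition that requires $m_0\tau I\gtrsim m+T$. Its probability bound also needs $m_0\gtrsim\log(mT)$.

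Convex programs for biclustering are analyzed in [4], [5]. The sharpest earlier result we know is due to Ahn, Lee, Cha and Suh [6], with extensions in [7], [8]. For two equal clusters with unstructured rows and $\tau\asymp T$, the information-theoretic threshold is given by
$$\tau I=\log m\qquad\text{and}\qquad m_0I=\log T .$$
For clustering alone, the best guarantees in the related bipartite block model need a density of order $\sqrt{\log m/(mT)}$ when $T$ is large [9]–[11]. None of these works uses the fact that the rows come from metrics.

**Our Contributions.** We keep the observation model of [1], allow any fixed number of clusters, and let the estimator use the item representations.

1. For every triplet set and most metrics, we replace $\log T$ by $O(d\log d)$. We show that order $d$ can be necessary and that some metrics must be excluded.
2. For Gaussian items, we show that the sharp threshold is $m_0I=\log\min\{T,d^2\}$.
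3. For all triplet sets and metrics, we replace $m+T$ in the cluster size condition by $\min\{m+T,\ d^2\log T\}$.

Section II describes the model and the estimators, Section III states the results, and Section IV proves them.

## II. Modeling Metric Clustering as Decoding

### A. Problem Setting and Assumptions

The users form $K\ge2$ clusters of sizes $m_1,\dots,m_K$. Cluster $k$ has a positive semidefinite $d\times d$ metric $\mathbf M_k$, where $d\ge2$. For the $j$th triplet $(x_a,x_b,x_c)$, put
$$g_j=x_c-x_b,\qquad h_j=2x_a-x_b-x_c,\qquad \mathbf X_j=\tfrac12(g_jh_j^T+h_jg_j^T).$$
Then $\|x_a-x_b\|_{\mathbf M}^2-\|x_a-x_c\|_{\mathbf M}^2=g_j^T\mathbf Mh_j=\langle\mathbf M,\mathbf X_j\rangle$. We discard triplets with $\mathbf X_j=0$, since their answers are known.

The true answers under $\mathbf M$ form the row $y(\mathbf M)=(\operatorname{sign}\langle\mathbf M,\mathbf X_j\rangle)_{j\le T}$, with $\operatorname{sign}0=-1$. A user in cluster $k$ has the row $y^k=y(\mathbf M_k)$ in $\mathbf L^*$. The first two assumptions are those of [1].

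**A1.** (*Partial observations*) Each entry of $\mathbf L^*$ is observed independently with probability $r$.

**A2.** (*Noisy answers*) Each observed entry is flipped independently with probability $q<1/2$.

Thus we observe $\mathbf A_{ij}=\mathbf L^*_{ij}\xi_{ij}$, where the $\xi_{ij}$ are independent and equal $1,-1,0$ with probabilities $r(1-q),\,rq,\,1-r$. The next assumption is used only where stated.

**A3.** (*Gaussian items*) The $3T$ items are independent $N(0,\mathbf I_d)$ vectors, and $\|\mathbf M_k\|\le(1-\kappa)\|\mathbf M_k\|_F$ for all $k$ and a fixed $\kappa>0$.

The norm condition only excludes metrics close to rank one. Under A3, $g_j$ and $h_j$ are independent, and we rescale them to be standard Gaussian.

We let $m,T\to\infty$, and we assume $q\ge q_0$ for a fixed $q_0>0$. The parameters $d,r,q$, the cluster sizes and the metrics may vary. The estimators know $K,r,q$. Positive constants $c,C$ may depend on $K,q_0,\kappa$ and a fixed $\epsilon\in(0,1)$. "With high probability" (w.h.p.) means with probability tending to one.

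### B. Key Quantities and Additional Notation

Write $\mathrm d_H$ for Hamming distance and $n=m+T$. Our conditions involve the following quantities.

- The smallest size $m_0=\min_km_k$ and the separation $\tau=\min_{k\ne l}\mathrm d_H(y^k,y^l)$.
- The information $I=-\log\big(1-r+2r\sqrt{q(1-q)}\big)$.
- The dimension $p=d(d+1)/2$ of the space of symmetric matrices.

Put $\theta=1-2q$ and $\beta=\frac12\log\frac{1-q}q$. Then $\beta\asymp\theta$ and $I\asymp r\theta^2$. Direct calculation gives, for each fixed real $t$,
$$\mathbb Ee^{-\beta\xi}=e^{-I},\qquad \mathbb Ee^{t\beta\xi}\le e^{C_tI}.\tag{1}$$

Let $\mathcal Y$ be the set of rows $y(\mathbf M)$ with $\mathbf M$ symmetric. It has VC dimension at most $p$. By Sauer's lemma it shows at most $(w+1)^p$ patterns on any $w$ triplets. It can be listed, one coordinate at a time, by linear programming.

### C. Optimization Approach

The program of [1] is
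$$\underset{\mathbf L}{\text{minimize}}\ \ \lambda\|\mathbf L\|_*-\langle\mathbf A,\mathbf L\rangle\quad\text{subject to }|\mathbf L_{ij}|\le1\text{ for all }i,j.\tag{2}$$
Our estimator finds the clusters first and then decodes each row. A similar division into stages is used in [6].

**Step 1 (clusters).** Split the users into two halves by fair coins. From each half, compute a list of $K$ rows in one of two ways.

- **(a)** Solve (2) with $\lambda=C\sqrt{rn}$ and round the solution to signs. Select the $K$ rounded rows that minimize the total distance from all rounded rows to their nearest selected row.
- **(b)** Maximize $\sum_i\max_l\langle\mathbf A_i,\tilde y^l\rangle$ over $\tilde y^1,\dots,\tilde y^K\in\mathcal Y$ with mutual distances at least $(\log m)/I$.

Assign each user $i$ to the row of the *other* half's list that has the largest inner product with $\mathbf A_i$. Pair the two lists by nearest Hamming distance.

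**Step 2 (rows).** Let $s_k$ be the sum of the rows of $\mathbf A$ in cluster $k$. We consider three decoders.

- The *majority decoder* returns $\operatorname{sign}(s_k)$.
- The *volume decoder* uses a probability measure $\mu$ on metrics with a log-concave density, such as the uniform measure on $\{0\preceq\mathbf M\preceq\mathbf I_d\}$. With $\mu(y)=\mu\{\mathbf M:y(\mathbf M)=y\}$, it returns
$$\arg\max_{y\in\mathcal Y}\ \beta\langle s_k,y\rangle+\log\mu(y).\tag{3}$$
- The *margin decoder* estimates the metric and consults the majority only on triplets that are nearly tied under the estimate. It is specified in Section IV-D.

## III. Main Results

### A. Conditions for success

**Theorem III.1 (Conditions for success).** *There is a constant $C$ for which the following holds. Suppose that $m_0I\to\infty$ and*
$$\tau I\ge(1+\epsilon)\log m,\qquad m_0\tau I\ge C\min\{n,\ d^2\log T\}.\tag{4}$$

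1. *For every triplet set and all metrics, the majority decoder recovers $\mathbf L^*$ w.h.p. if $m_0I\ge(1+\epsilon)\log T$.*

2. *Let the triplet set be arbitrary, let $\alpha\in(0,1)$, and suppose that*
$$m_0I\ge Cd\log(d/\alpha).$$
*There is a set $\mathcal G$ of metrics with $\mu(\mathcal G)\ge1-\alpha$ such that the volume decoder recovers $\mathbf L^*$ with probability at least $1-\alpha-o(1)$ whenever all $\mathbf M_k$ lie in $\mathcal G$. The set depends only on $\mu,\alpha,r,q$, the triplets and the cluster sizes.*

3. *Under A3, with (4) holding w.h.p., the margin decoder recovers $\mathbf L^*$ w.h.p. if*
$$m_0I\ge(1+\epsilon)\log d^2 .$$

Part 1 has the familiar voting condition of [6]. Parts 2 and 3 go below it, and their voting conditions do not involve $T$. The level $\alpha$ may tend to zero. For fixed $d$, it is therefore enough that $m_0I\to\infty$, however slowly.

Condition (4) is used only to find the clusters.

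**Proposition 1 (Minimum cluster size).** *Suppose that $m_0\to\infty$ and $\tau I\ge(1+\epsilon)\log m$. Step 1 finds the clusters exactly w.h.p., using (a) if $m_0\tau I\ge Cn$ and using (b) if $m_0\tau I\ge Cd^2\log T$.*

For example, fix $d,r,q$ and let $T=m$. The guarantee of [1] needs $m_0\tau\gtrsim m$. Theorem III.1 allows both $m_0$ and $\tau$ to be of order $\log m$ for all metrics. For metrics in $\mathcal G$, it allows $\tau$ of order $\log m$ and any $m_0\to\infty$.

**Remark 1.** Step 1(a) and the majority and margin decoders take time polynomial in $m,T,d$. Step 1(b) and the volume decoder, implemented with samples from $\mu$, take time polynomial in $m$, $T^{d^2}$ and $1/\alpha$. They are thus efficient for fixed $d$.

### B. Conditions for failure

In parts 3–5 below, $\mathbf M$ is the metric of a smallest cluster. The estimator is arbitrary and is told the items, the clusters and all other metrics.

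**Theorem III.2 (Conditions for failure).**

1. *Let $K=2$ and $0<\tau<T$. If $m_0I\le(1-\epsilon)\log T$, then w.h.p. there is no $\lambda>0$ for which $\mathbf L^*$ solves (2).*
2. *Suppose that at least $cm$ users are allotted by fair coins to two clusters at distance $\tau$. If $\tau I\le(1-\epsilon)\log m$, every estimator fails w.h.p., even if it knows the metrics.*
3. *Let the items be Gaussian as in A3. Let $\mathbf M^0\succ0$ have bounded condition number, and fix $\delta\in(0,1)$. There is a prior on $\{(1-\delta)\mathbf M^0\preceq\mathbf M\preceq(1+\delta)\mathbf M^0\}$ under which every estimator fails w.h.p. if $d\to\infty$ and*
$$m_0I\le(1-\epsilon)\log\min\{T,d^2\}.$$
*For any $d$, the failure probability is bounded away from zero if $m_0I$ is bounded.*
4. *For all large $d$, there are a triplet set and a log-concave prior under which every estimator fails with probability at least $1/10$ if $m_0I\le cd$.*
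5. *For $d=3$, there are sets of $T$ triplets on which every estimator fails w.h.p. for some $\mathbf M$ if $m_0I\le c\log T$.*

Part 4 shows that the bound $d\log d$ is optimal up to the logarithm. Part 5 shows that the exceptional set cannot be removed.

**Remark 2 (The sharp threshold).** Assume A3 and $m_0\asymp m$, and let the matrices $\mathbf M_k/\|\mathbf M_k\|_F$ stay a constant Frobenius distance apart. Then $\tau\asymp T$ w.h.p. by Lemma 2 below, so $m_0\tau I/n\to\infty$ whenever $m_0I$ and $\tau I$ diverge. As $d\to\infty$, the two theorems place the minimax threshold for recovering $\mathbf L^*$ at
$$\tau I=\log m\qquad\text{and}\qquad m_0I=\log\min\{T,d^2\},$$
and it is attained in polynomial time. For fixed $d$, the second condition becomes $m_0I\to\infty$, which is necessary and sufficient.

## IV. Proofs

### A. Failure Conditions

Let $P_+$ be the law of $N$ independent copies of $\xi$, and let $P_-$ be the law of their negatives. Define the overlap $\omega_N=\sum\min(P_+,P_-)$.

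**Lemma 1.** *We have $\omega_N\ge\exp(-NI-C\sqrt{NI})$ and $\mathbb P(\xi_1+\dots+\xi_N\le0)\ge\omega_N/2$.*

*Proof:* Let $S$ be the sum of the coordinates. Then $\min(P_+,P_-)=\sqrt{P_+P_-}\,e^{-\beta|S|}$. Under the probability law $e^{NI}\sqrt{P_+P_-}$, the coordinates are independent and symmetric with variance at most $r$. Jensen's inequality gives $\omega_N\ge\exp(-NI-\beta\sqrt{Nr})$. The second claim follows from $\omega_N=2P_+(S<0)+P_+(S=0)$. ∎

For independent standard Gaussian vectors $g,h$, let $D(\mathbf M,\mathbf N)$ be the probability that $g^T\mathbf Mh$ and $g^T\mathbf Nh$ differ in sign. A *unit matrix* is a symmetric matrix of Frobenius norm one.

**Lemma 2.** *For unit matrices, $D(\mathbf M,\mathbf N)\ge c\|\mathbf M-\mathbf N\|_F$ with an absolute constant $c$.*

*Proof:* Write $\mathbf N=\cos\phi\,\mathbf M+\sin\phi\,\mathbf H$, where $\phi\in[0,\pi]$ and $\mathbf H$ is a unit matrix orthogonal to $\mathbf M$. The disagreement event grows with $\phi$. It therefore suffices to show $D\ge c\sin\phi$ for $\phi\le\pi/2$.

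Given $h$, the disagreement probability is $\psi/\pi$, where $\psi$ is the angle between $\mathbf Mh$ and $\mathbf Nh$. We have
$$\sin\psi=\frac{\sin\phi\,\sqrt Q}{\|\mathbf Mh\|\|\mathbf Nh\|},\qquad Q=\|\mathbf Mh\|^2\|\mathbf Hh\|^2-\langle\mathbf Mh,\mathbf Hh\rangle^2 .$$
Wick's formula gives $\mathbb EQ=1+\frac12\|\mathbf{MH}-\mathbf{HM}\|_F^2\ge1$. Both $\|\mathbf Mh\|^2$ and $\|\mathbf Hh\|^2$ are convex combinations of $\chi_1^2$ variables, so $\mathbb EQ^2\le105$. By the Paley–Zygmund inequality, $Q\ge1/2$ with probability at least $1/420$. By Markov's inequality, $\|\mathbf Mh\|\|\mathbf Nh\|>840$ with probability at most $1/840$. Hence $\mathbb E\psi\ge c\sin\phi$. ∎

We now prove the five parts of Theorem III.2.

**Part 1.** Let $R$ be the smaller cluster. By Lemma 1, $T\omega_{m_0}\to\infty$. So w.h.p. some column $j$ has $\sum_{i\in R}\xi_{ij}\le0$. Let $\mathbf E$ equal $\mathbf L^*$ on $R\times\{j\}$ and zero elsewhere, and let $\mathbf L^*=\mathbf{USV}^T$ be the compact singular value decomposition.

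The direction $-\mathbf E$ is feasible, and its columns lie in the range of $\mathbf U$. The derivative of the objective along it is therefore
$$-\lambda\langle\mathbf{UV}^T,\mathbf E\rangle+\sum_{i\in R}\xi_{ij}.$$
By [1, Lemma 1], every entry of $\mathbf{UV}^T$ is nonzero and has the sign of the corresponding entry of $\mathbf L^*$. The derivative is thus negative.

**Part 2.** Given the metrics, the users pose independent tests, each with Bayes error $\omega_\tau/2$. Lemma 1 gives $m\omega_\tau\to\infty$.

**Part 3.** We reduce to erasures and then count cells, in the manner of Long's lower bound for halfspaces [12]. Constants here may depend on $\delta$ and on the condition number.

Scale $\mathbf M^0$ so that its least eigenvalue is one. Let $\mathbf G$ be standard Gaussian in the space of symmetric matrices, conditioned on $\|\mathbf G\|\le C_0\sqrt d$. For a suitable $C_0$, this event has probability at least $1/2$. Set $\mathbf M=\mathbf M^0+\delta\mathbf G/(C_0\sqrt d)$, and write $\bar{\mathbf M}=\mathbf M/\|\mathbf M\|_F$.

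Fix a unit matrix $\mathbf N$. Since $\|\mathbf M\|_F\le C\sqrt d$, the event $\|\bar{\mathbf M}-\mathbf N\|_F\le\rho$ confines the projection of $\mathbf G$ on $\mathbf N^\perp$ to a fixed ball of radius $Cd\rho$. A ball of radius $R$ in $\mathbb R^k$ has standard Gaussian measure at most $(eR^2/k)^{k/2}$. Hence
$$\mathbb P(\|\bar{\mathbf M}-\mathbf N\|_F\le\rho)\le2(C\rho)^{p-1}.\tag{5}$$

The two possible laws of the cluster's responses to a triplet share a component of mass $\omega=\omega_{m_0}$. The responses can therefore be simulated from data in which each true answer is erased independently with probability $\omega$ and revealed otherwise. Give these data to the estimator.

Let $\mathbf M'$ be a fresh draw from the posterior. A largest posterior probability is at most the square root of the sum of their squares. By Jensen's inequality,
$$\mathbb P(\text{success})^2\le\mathbb P\big(y(\mathbf M')=y(\mathbf M)\big).$$

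Condition on the set of erased indices and on the unerased triplets. Their hyperplanes cut $\mathbb R^p$ into at most
$$2\sum_{i<p}\binom{T-1}{i}\le2\big(C\max\{T,p\}/p\big)^{p-1}$$
open cells [13]. The matrix $\mathbf M'$ is a randomized function of the cell containing $\mathbf M$. Take $\rho=cp/\max\{T,p\}$ with $c$ small, and sum (5) over the cells. This gives $\|\bar{\mathbf M}-\bar{\mathbf M}'\|_F>\rho$ with probability at least $1-2^{-p}$.

The erased triplets are independent of $(\mathbf M,\mathbf M')$. On this event, each of them separates the two metrics with probability at least $c\rho$, by Lemma 2. Averaging over the erased set gives
$$\mathbb P\big(y(\mathbf M')\ne y(\mathbf M)\big)\ge(1-2^{-p})\big(1-e^{-c\,\omega\min\{T,p\}}\big).$$
Both assertions now follow from Lemma 1.

**Parts 4 and 5.** Let $y^{(j)}$ be the row whose only negative entry is the $j$th. Let $P_j$ be the corresponding law of the responses, and let $P_0$ be the law for the all-positive row. By (1), $\mathbb E_0(dP_j/dP_0)^2\le e^{Cm_0I}$. If $y^{(j)}$ has prior mass $\mu_j$, two applications of Cauchy–Schwarz give
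$$\sum_j\mu_jP_j(\hat y=y^{(j)})\le e^{Cm_0I}\sum_j\mu_j\sqrt{P_0(\hat y=y^{(j)})}\le e^{Cm_0I}\sqrt{\max_j\mu_j}.\tag{6}$$

Let $\mu$ be uniform on the convex body of positive definite matrices
$$\mathbf M=\begin{pmatrix}z&w^T\\w&\mathbf B\end{pmatrix},\qquad1\le z\le2,\quad\|w\|\le z/4,\quad\mathbf I_{d-1}\preceq\mathbf B\preceq2\mathbf I_{d-1}.$$
Then $v=4w/z$ is uniform in the unit ball of $\mathbb R^{d-1}$. For a unit vector $u_j$, take a triplet with $h_j=e_1$ and $g_j=(t/4,-u_j)$. Its answer is negative exactly on the cap $\langle u_j,v\rangle\ge t$.

For part 5, let $d=3$ and choose $T$ disjoint caps of the disk. Every $y^{(j)}$ then comes from a metric. Apply (6) with the uniform prior on these $T$ rows.

For part 4, take $t=1/2$ and let $a\le e^{-cd}$ be the measure of a cap. A coordinate has density proportional to $(1-x^2)^{(d-2)/2}$ in the ball and to $(1-x^2)^{(d-4)/2}$ on the sphere. The spherical cap therefore has measure $(4/3+o(1))a\le2a$ for large $d$.

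Draw $T=\lfloor1/(4a)\rfloor$ independent uniform vectors $u_j$. The probability that $v$ lies in exactly one cap is at least $Ta(1-2aT)\ge1/9$. Fix vectors for which this bound holds. Since $\mu_j\le a$, (6) shows that the failure probability is at least $1/9-e^{Cm_0I}\sqrt a$. ∎

### B. Proof of Proposition 1 (Clusters)

W.h.p. each half contains at least $m_0/3$ users of every cluster. Fix a small $\delta>0$. We first show that w.h.p. each list has a row within distance $\delta\tau$ of every $y^k$.

*Method (a).* All matrices are restricted to one half. The matrix $\mathbf Z=\mathbf A-r\theta\mathbf L^*$ has independent centered entries, bounded by 2 and of variance at most $r$. For such a matrix, $\|\mathbf Z\|\le C(\sqrt{rn}+\sqrt{\log n})$ w.h.p. [14, Theorem 4.9]. Our hypotheses give $rT\gtrsim\log m$ and $rm\gtrsim1$. The first bound if $T\le m^2$, and the second otherwise, gives $rn\gtrsim\log n$. So $\|\mathbf Z\|\le\lambda$ w.h.p.

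Let $\mathbf L^*+\mathbf E$ solve (2). As in [15], put $\mathbf E_2=(\mathbf I-\mathbf{UU}^T)\mathbf E(\mathbf I-\mathbf{VV}^T)$ and $\mathbf E_1=\mathbf E-\mathbf E_2$. The matrix $\mathbf E_1$ has rank at most $2K$. Optimality and the box constraints give
$$r\theta\|\mathbf E\|_1\le\langle\mathbf Z,\mathbf E\rangle+\lambda(\|\mathbf E_1\|_*-\|\mathbf E_2\|_*)\le2\lambda\sqrt{2K}\|\mathbf E\|_F\le4\lambda\sqrt{K\|\mathbf E\|_1},$$
where $\|\cdot\|_1$ is the entrywise norm. The rounded matrix thus has $e\le\|\mathbf E\|_1\le Cn/I$ errors.

Selecting the most accurate row of each cluster costs at most $2e$, so the optimal selection costs no more. By the triangle inequality, each $y^k$ is within $3e/(m_0/3)$ of a selected row. This is at most $\delta\tau$ when the constant in the hypothesis is large.

*Method (b).* The true list is feasible. Let $k(i)$ be the cluster of user $i$. By (1) and Markov's inequality, a fixed feasible list scores at least as well as the true one with probability at most
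$$\prod_i\sum_l\mathbb Ee^{\frac\beta2\langle\mathbf A_i,\tilde y^l-y^{k(i)}\rangle}=\prod_i\sum_le^{-I\,\mathrm d_H(\tilde y^l,\,y^{k(i)})}.$$
Let $x$ be the largest term in one of these sums. If $x\le1/K$, the sum is at most 1. Otherwise the separation of the list bounds every other term by $1/(mx)$, so the sum is at most $1+K^2/m$.

If the list misses some $y^k$ by more than $\delta\tau$, the product is therefore at most $e^{K^2}(Ke^{-\delta\tau I})^{m_0/3}$. A union bound over at most $(T+1)^{Kp}$ lists proves the claim.

*Assignment.* Index each list so that $\mathrm d_H(\tilde y^k,y^k)\le\delta\tau$. The two lists are then paired correctly. A user in cluster $k$ is independent of the list used to assign her. For $l\ne k$, the quantity $\frac12\langle\mathbf A_i,\tilde y^l-\tilde y^k\rangle$ is a sum of at least $(1-3\delta)\tau$ terms $-\xi_{ij}$ and at most $\delta\tau$ terms $\xi_{ij}$. By (1), it is nonnegative with probability at most
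$$e^{-(1-C\delta)\tau I}\le m^{-1-\epsilon/2}$$
for small $\delta$. A union bound over users and clusters finishes the proof. ∎

### C. Proof of Theorem III.1 for Arbitrary Triplets

By Proposition 1, Step 2 agrees w.h.p. with Step 2 run on the true clusters. We analyze the latter, without conditioning on Step 1. By (1), for every row $y'$,
$$\mathbb P\big(\langle s_k,y'\rangle\ge\langle s_k,y^k\rangle\big)\le\eta^{\mathrm d_H(y',y^k)},\qquad\eta=e^{-m_0I}.\tag{7}$$
In particular, each majority is wrong or tied with probability at most $\eta$. This proves part 1.

For part 2, the difficulty is that a row of $\mathcal Y$ can have $T$ neighbors. We discard a set of rows of small measure so that few neighbors remain, in the spirit of expurgation in coding theory [16]. The first tool is a standard sampling lemma; see [17].

**Lemma 3.** *Let $y=y(\mathbf M)$, where no $\langle\mathbf M,\mathbf X_j\rangle$ vanishes. For a set $S$ of triplets, let $\mathbf W_S$ minimize $\|\mathbf W\|_F$ subject to $y_j\langle\mathbf W,\mathbf X_j\rangle\ge1$ for $j\in S$.*

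1. *If $S$ contains each triplet independently with probability $\sigma$, then $\mathbb E\,\mathrm d_H(y(\mathbf W_S),y)\le p/\sigma$.*
2. *If $S$ consists of $t$ independent Gaussian triplets, then $\mathbb E\,D(\mathbf W_S,\mathbf M)\le p/(t+1)$.*

*Proof:* By the KKT conditions and Carathéodory's theorem, $\mathbf W_S$ is a nonnegative combination of at most $p$ active matrices $y_j\mathbf X_j$. Deleting any other constraint leaves $\mathbf W_S$ unchanged. So $\mathbf W_{S\setminus\{j\}}$ violates constraint $j$ for at most $p$ indices $j\in S$.

For each $j$, this violation is independent of the event $j\in S$. The expected number of such $j$ among all triplets is thus at most $p/\sigma$, and they include all errors of $\mathbf W_S$. The second claim follows from exchangeability of $t+1$ triplets. ∎

The next lemma says that a random metric rarely gives any very unlikely answer, however many triplets there are. The set it bounds is analogous to the wet part of a convex body [18]. The exponent is of order $d$, rather than $d^2$, because a triplet has only $2d$ parameters.

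**Lemma 4.** *There is an absolute constant $C_1$ with the following property. Let $\nu$ be a probability measure with a log-concave density on symmetric matrices, and let $f\in(0,1)$. The union of those halfspaces $\{\mathbf M:\pm\langle\mathbf M,\mathbf X_j\rangle>0\}$ whose measure is at most $\delta=(f/d)^{C_1d}$ has measure at most $f$.*

*Proof:* Choose affine coordinates $\mathbf M=\mathbb E\mathbf M+\mathcal Bx$ in which $x\in\mathbb R^p$ is isotropic, with density $\varphi$. We use three known facts. Every one-dimensional marginal has density at most 1, and it puts mass at least $1/e$ on $[0,\infty)$ [19]. Moreover, $\sup\varphi\le e^p\varphi(0)$ [20].

Since $\delta\le0.1$, each halfspace in the union has the form $\{\langle u,x\rangle>t\}$ with $\|u\|=1$ and $t\ge1/4$.

We bound the number of directions by Dudley's packing argument [21]. Let $\gamma\in(0,1)$, and take a maximal set of these directions at mutual distances above $\gamma$. Let $P$ be its size. A Gaussian vector $z$ gives two of them different signs with probability at least $\gamma/\pi$. Hence some $N=\lceil2\pi\gamma^{-1}\log P\rceil+2d$ vectors give all $P$ directions distinct sign patterns with no zeros.

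The sign of $\langle u,z\rangle$ is the sign of $g^T(\mathcal Bz)h$ at $(g,h)=(\pm g_j,h_j)$. By Warren's theorem [22], $N\ge2d$ quadratic polynomials in $2d$ variables have at most $(4eN/d)^{2d}$ such patterns. Thus $P^{1/2d}\le C(1+\gamma^{-1}\log P^{1/2d})$, which gives $P\le(C/\gamma)^{4d}$.

Divide the halfspaces into $P$ groups, each with directions at most $2\gamma$ apart. In each group select a halfspace $\{\langle u_0,x\rangle>t_0\}$ with the least threshold. The union $\mathcal H$ of the selected halfspaces has measure at most $P\delta$.

Put $R=\sqrt{3p/f}$, $\gamma=f/(48pR)$ and $s=1-8\gamma R$. If $\|x\|\le R$ and $x$ lies in any halfspace of a group, then
$$\langle u_0,x\rangle>t_0-2\gamma R\ge st_0 .$$
So $x/s\in\mathcal H$. By log-concavity, the density of $x/s$ satisfies
$$s^p\varphi(sz)\ge s^p\varphi(z)^s\varphi(0)^{1-s}\ge s^pe^{-p(1-s)}\varphi(z)\ge(1-16p\gamma R)\varphi(z).$$
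The laws of $x$ and $x/s$ are therefore within $f/3$ in total variation. Also $\mathbb P(\|x\|>R)\le f/3$. The whole union has measure at most $2f/3+P\delta$, which is at most $f$ for large $C_1$. ∎

**Lemma 5.** *For every triplet set and $f\in(0,1)$, there is $\mathcal Y_0\subset\mathcal Y$ with $\mu(\mathcal Y_0)\ge1-f$ and the following property. For all $\ell\ge1$, each $y\in\mathcal Y_0$ has at most $B^\ell$ rows of $\mathcal Y_0$ at distance $\ell$, where $B=(d/f)^{Cd}$.*

*Proof:* Put
$$f_\ell=\frac f{40\ell^2},\qquad\delta_\ell=(f_\ell/d)^{C_1d},\qquad w_\ell=\frac{10\ell p}{\delta_\ell f_\ell}.$$
Draw $y$ from $\mu$. Independently, let $S$ contain each triplet with probability $1/(10\ell)$. Let $\nu$ be $\mu$ conditioned on the answers $y_S$. This restricts $\mu$ to a convex set, so $\nu$ is log-concave.

Call a triplet *undecided* if both of its answers have $\nu$-probability above $\delta_\ell$. Call $(y,S)$ *$\ell$-regular* if

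- every answer $y_j$ has $\nu$-probability above $\delta_\ell$, and
- at most $w_\ell$ triplets are undecided.

By Lemma 4, the first requirement fails with probability at most $f_\ell$. For the second we use a comparison with the Bayes predictor, as in [23]. Given $(S,y_S)$, any prediction of an undecided answer errs with probability above $\delta_\ell$. This applies to the prediction $y(\mathbf W_S)$. By Lemma 3, the expected number of undecided triplets is at most $10\ell p/\delta_\ell$. So the second requirement also fails with probability at most $f_\ell$.

Let $\mathcal Y_0$ consist of the rows of positive mass that, for every $\ell$, are $\ell$-regular with probability at least $0.9$ over $S$. Markov's inequality gives $\mu(\mathcal Y_0)\ge1-\sum_\ell20f_\ell\ge1-f$.

Fix $y\in\mathcal Y_0$, and let $N_\ell$ count the rows $y'\in\mathcal Y_0$ at distance $\ell$ from it. For each such $y'$, with probability at least $0.7$ we have $y'_S=y_S$ and both pairs are $\ell$-regular. In that case the two rows have the same $\nu$, and they differ only on undecided triplets.

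For a given $S$ with $(y,S)$ regular, there are at most $w_\ell$ undecided triplets. At most $w_\ell^\ell$ rows arise by changing $\ell$ of them, and at most $(w_\ell+1)^p$ of these rows lie in $\mathcal Y$. Taking expectations over $S$,
$$0.7N_\ell\le(w_\ell+1)^{\min\{\ell,p\}}\le(\ell d/f)^{Cd\min\{\ell,p\}}.$$
Since $p\ge3$, we have $\ell^{\min\{\ell,p\}}\le p^\ell\le d^{2\ell}$. The lemma follows. ∎

To prove part 2, take $f=\alpha^2/(3K^2)$. The hypothesis on $m_0I$ gives $B\eta\le f/2$. Suppose for the moment that $\mathbf M_k$ is drawn from $\mu$. By (7) and Lemma 5, maximizing $\langle s_k,y\rangle$ over $\mathcal Y_0$ errs with probability at most
$$f+\sum_{\ell\ge1}(B\eta)^\ell\le2f .$$
The likelihood of $y$ is proportional to $e^{\beta\langle s_k,y\rangle}$. So (3) is the Bayes rule, and it errs no more often.

To implement (3), replace $\mu(y)$ by its frequency among $\lceil(T+1)^p/f^2\rceil$ draws from $\mu$. The expected total variation error is at most $f/2$. The average decoding error is therefore at most $3f$.

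By Markov's inequality, the metrics for which row $k$ is decoded wrongly with probability above $\alpha/K$ have measure at most $3fK/\alpha=\alpha/K$. Removing these sets for $k=1,\dots,K$ leaves the required set $\mathcal G$. ∎

### D. Proof of Theorem III.1 for Gaussian Items

Fix a cluster, and normalize its metric $\mathbf M$ to be a unit matrix. Put $w=2m_0I$, so that $w\ge1$ eventually and $e^{-w/2}=\eta$.

Given a unit matrix $\mathbf N$ and $\rho>0$, the *$(\mathbf N,\rho)$-rule* labels triplet $j$ by $\operatorname{sign}\langle\mathbf N,\mathbf X_j\rangle$ if $|\langle\mathbf N,\mathbf X_j\rangle|>w\rho$. Otherwise it uses the majority. Consulting labels only inside such a band is the idea of margin-based active learning [24].

**Lemma 6.** *If $\|\mathbf N-\mathbf M\|_F\le\rho$, the rule mislabels a fresh triplet with probability at most $C\rho w\eta$.*

*Proof:* Let $\mathbf B$ be a unit matrix with $\|\mathbf B\|\le1-\kappa/2$, and order its eigenvalues $\lambda_i$ by decreasing modulus. In an eigenbasis,
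$$\|\mathbf Bh\|^2\ge\sum_i\lambda_{2i}^2(h_{2i-1}^2+h_{2i}^2),\qquad\sum_i\lambda_{2i}^2\ge\frac{1-\lambda_1^2}2\ge\frac\kappa4 .$$
Since $\mathbb E(\chi_2^2)^{-3/4}<\infty$, Jensen's inequality gives
$$\mathbb E\|\mathbf Bh\|^{-3/2}\le C.\tag{8}$$

If $\rho\le\kappa/2$, then (8) applies to $\mathbf N$. The band then has probability at most $w\rho\,\mathbb E\|\mathbf Nh\|^{-1}\le Cw\rho$. For larger $\rho$, the bound $Cw\rho$ is trivial. The noise is independent of the items, so errors inside the band have probability at most $C\rho w\eta$.

Now write $\mathbf N=\mathbf M+\rho\mathbf H$ with $\|\mathbf H\|_F\le1$. An error outside the band forces
$$|g^T\mathbf Hh|>w\qquad\text{and}\qquad|g^T\mathbf Mh|\le\rho|g^T\mathbf Hh| .$$
Condition on $h$, and put $x=\|\mathbf Hh\|$. Project $g$ on a plane containing $\mathbf Mh$ and $\mathbf Hh$. Let $(R,\phi)$ be its polar coordinates, with the angle measured from $\mathbf Mh$. The two inequalities imply the independent events $Rx>w$ and $|\cos\phi|\le\rho x/\|\mathbf Mh\|$.

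Using $w^2/(2x^2)\ge w/2-x^2/8$, the probability of an error outside the band is at most
$$\rho\,\mathbb E\frac{xe^{-w^2/(2x^2)}}{\|\mathbf Mh\|}\le\rho e^{-w/2}\big(\mathbb E\|\mathbf Mh\|^{-3/2}\big)^{2/3}\big(\mathbb E\,x^3e^{3x^2/8}\big)^{1/3}.$$
By Jensen's inequality, the last expectation is at most its value for $x^2\sim\chi_1^2$, which is finite. With (8), the bound is $C\rho\eta$. ∎

**The margin decoder.** Refining the metric takes up to order $\log T$ rounds. A union bound over rounds would bring back a dependence on $T$. We avoid it with von Neumann's triple redundancy [25].

Put $\rho_\ell=2\cdot4^{-\ell}$ and $t=\lceil\sqrt{p/(w\eta)}\,\rceil$. Call a level-$\ell$ estimate *accurate* if it is within $\rho_\ell$ of $\mathbf M$. A level-0 estimate is any unit matrix, and it is always accurate. A level-$\ell$ estimate is built as follows.

1. Compute three level-$(\ell-1)$ estimates on disjoint sets of triplets. Let $\mathbf N$ be one that lies within $2\rho_{\ell-1}$ of another, or any of them if none does.
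2. Label a set $S$ of $4^\ell t$ fresh triplets by the $(\mathbf N,3\rho_{\ell-1})$-rule.
3. Solve the quadratic program of Lemma 3 with these labels, and normalize the solution. Return any unit matrix if the program is infeasible.

Let $e_\ell$ be the probability that the result is not accurate. If at least two of the three inputs are accurate, then $\|\mathbf N-\mathbf M\|_F\le3\rho_{\ell-1}$. By Lemma 6, some label in $S$ is then wrong with probability at most $Ctw\eta$. By Lemmas 2 and 3 and Markov's inequality, the solution computed from the *true* labels of $S$ is inaccurate with probability at most $Cp/t$.

The three inputs are independent, so
$$e_\ell\le3e_{\ell-1}^2+\zeta,\qquad\zeta=C\sqrt{pw\eta}.$$
The hypotheses $m_0I\ge(1+\epsilon)\log d^2$ and $m_0I\to\infty$ give $\zeta\to0$. Once $\zeta\le1/12$, induction gives $e_\ell\le2\zeta$ for every $\ell$.

Level $\ell$ uses $n_\ell=3n_{\ell-1}+4^\ell t\le4^{\ell+1}t$ triplets, with $n_0=0$. Split the pool into two halves, and take the largest $\ell$ with $n_\ell\le T/2$. By maximality, $T\rho_\ell\le Ct$.

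From each half compute a level-$\ell$ estimate $\mathbf N$, and label the other half by the $(\mathbf N,\rho_\ell)$-rule. By Lemma 6, the resulting row is wrong with probability at most
$$4\zeta+CT\rho_\ell w\eta\le Cd\sqrt{m_0I}\,e^{-m_0I/2}.$$
This tends to zero uniformly in $T$. The decoder solves at most $T$ convex quadratic programs per cluster. A union bound over the $K$ clusters proves part 3. ∎

## V. Conclusions and Future Work

For most metrics, the number of responses that each triplet needs is governed by the dimension of the items and not by the size of the pool. For arbitrary pools, a factor $\log d$ remains between our bounds, and our decoder is efficient only for fixed $d$. We have not shown that the second condition in (4) is necessary. It also remains to treat outliers, and to find the sharp constant when Gaussian items are shared among triplets.

## References

[1] G. Tatli and R. K. Vinayak, "Metric clustering from triplet comparisons," *Allerton*, 2024.

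[2] B. Mason, L. Jain, and R. Nowak, "Learning low-dimensional metrics," *NeurIPS*, 2017.

[3] G. Canal, B. Mason, R. K. Vinayak, and R. Nowak, "One for all: Simultaneous metric and preference learning over multiple users," *NeurIPS*, 2022.

[4] J. Xu, R. Wu, K. Zhu, B. Hajek, R. Srikant, and L. Ying, "Jointly clustering rows and columns of binary matrices: Algorithms and trade-offs," *SIGMETRICS*, 2014.

[5] S. H. Lim, Y. Chen, and H. Xu, "A convex optimization framework for bi-clustering," *ICML*, 2015.

[6] K. Ahn, K. Lee, H. Cha, and C. Suh, "Binary rating estimation with graph side information," *NeurIPS*, 2018.

[7] C. Jo and K. Lee, "Discrete-valued latent preference matrix estimation with graph side information," *ICML*, 2021.

[8] A. Elmahdy, J. Ahn, C. Suh, and S. Mohajer, "Matrix completion with hierarchical graph side information," arXiv:2201.01728.

[9] M. Ndaoud, S. Sigalla, and A. B. Tsybakov, "Improved clustering algorithms for the bipartite stochastic block model," *IEEE Trans. Inf. Theory*, 2022.

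[10] G. Braun and H. Tyagi, "Minimax optimal clustering of bipartite graphs with a generalized power method," arXiv:2205.12104.

[11] H. Qing, "Exact community recovery in bipartite networks," arXiv:2609.12445, 2026.

[12] P. M. Long, "On the sample complexity of PAC learning half-spaces against the uniform distribution," *IEEE Trans. Neural Networks*, 1995.

[13] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electronic Computers*, 1965.

[14] R. Latała, R. van Handel, and P. Youssef, "The dimension-free structure of nonhomogeneous random matrices," *Invent. Math.*, 2018.

[15] S. Negahban and M. J. Wainwright, "Estimation of (near) low-rank matrices with noise and high-dimensional scaling," *Ann. Statist.*, 2011.

[16] R. G. Gallager, "A simple derivation of the coding theorem and some applications," *IEEE Trans. Inf. Theory*, 1965.

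[17] B. Gärtner and E. Welzl, "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete Comput. Geom.*, 2001.

[18] I. Bárány and D. G. Larman, "Convex bodies, economic cap coverings, random polytopes," *Mathematika*, 1988.

[19] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures & Algorithms*, 2007.

[20] M. Fradelizi, "Sections of convex bodies through their centroid," *Arch. Math.*, 1997.

[21] R. M. Dudley, "Central limit theorems for empirical measures," *Ann. Probab.*, 1978.

[22] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968.

[23] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, 1994.

[24] M.-F. Balcan, A. Broder, and T. Zhang, "Margin based active learning," *COLT*, 2007.

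[25] J. von Neumann, "Probabilistic logics and the synthesis of reliable organisms from unreliable components," in *Automata Studies*, 1956.
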